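# Multilevel Coordinate-wise Power Method for Positive Semidefinite Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The coordinate-wise power method of Lei, Zhong and Dhillon computes the dominant eigenvector of an $n\times n$ positive semidefinite matrix by reading $k$ columns per iteration. Its convergence theorem gives an iteration count proportional to $1/\gamma$, where $\gamma$ is the relative eigengap, and assumes that $k$ coordinates carry almost all of every update. We give a randomized multilevel method in the same access model that needs no such assumption and no knowledge of the spectrum. In exact arithmetic and with high probability, it reaches accuracy $\epsilon$ with $\tilde O(n)$ working memory and $\tilde O((n+R/\sqrt\gamma)\log(1/\epsilon))$ column operations. Here $R\le 3\sum_i(\lambda_i/\lambda_1)^{2/3}$ is an effective rank, so the dimension enters the gap term only through logarithms. Up to logarithmic factors, the bound is never larger than the standard dense-matrix bounds for the Lanczos method and accelerated stochastic shift-and-invert. It can be polynomially smaller when the spectrum decays.

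## 1 Introduction

Principal component analysis, kernel methods and spectral clustering all call for the dominant eigenvector of a large positive semidefinite (PSD) matrix $A\in\mathbb R^{n\times n}$. When $A$ is dense, each matrix-vector product is a full pass over the data, and classical methods need many passes if the two largest eigenvalues are close. Coordinate-wise methods try to replace these passes by operations on a few columns.

Let $\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $A$, let $v_1,\dots,v_n$ be orthonormal eigenvectors, and let $\gamma=(\lambda_1-\lambda_2)/\lambda_1$. We measure cost in *coordinate steps*. One step reads at most one column of $A$ and does $O(n)$ arithmetic operations, so a pass costs $n$ steps.

The coordinate-wise power method (CPM) of Lei, Zhong and Dhillon [1] updates the $k$ coordinates that a power iteration would change most. Let $\theta^{(l)}$ be the angle between iterate $l$ and $v_1$, and let $\phi^{(l)}(k)$ be the relative norm of the discarded part of the update. Theorem 4.2 of [1] gives $\tan\theta^{(l)}\le\epsilon$ after $O(\gamma^{-1}\log(\tan\theta^{(0)}/\epsilon))$ iterations, provided that every iteration satisfies

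$$\phi^{(l)}(k)\le\frac{\gamma}{2(1+\tan\theta^{(l)})}.\tag{1}$$

For an evenly spread update, (1) forces $k\ge(1-\gamma^2/4)n$, and essentially nothing is saved.

We remove this hypothesis and lower the cost by changing the iteration. Define

$$r_p=\sum_{i=1}^n\Big(\frac{\lambda_i}{\lambda_1}\Big)^p,\qquad r_*=\#\{i:\lambda_i>\lambda_1/2\},\qquad R=r_1+r_*^{1/4}\,r_{2/3}^{3/4}.$$

Our contributions hold for PSD matrices with $\gamma>0$, in exact arithmetic and with high probability.

1. We propose a multilevel coordinate-wise power method (MCPM). It converges globally in $\tilde O((n+R/\sqrt\gamma)\log(1/\epsilon))$ steps and stores $\tilde O(n)$ numbers (Theorem 4.5).
2. We show that $R\le3r_2^{1/4}r_{2/3}^{3/4}$. Thus the factor $n^{3/4}$ in the bound of Garber et al. [3] can be replaced by $r_{2/3}^{3/4}$.
3. If $\lambda_i\le\lambda_1(m/i)^{3/2}$ for all $i$, the gap term is $\tilde O(m/\sqrt\gamma)$. Polylogarithmically many passes' worth of work then suffices for every gap down to $(m/n)^2$ (Corollary 4.5.1).

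Table 1 lists the best earlier bounds known to us that do not use fast matrix multiplication. Wang et al. [2] avoid (1) by running coordinate descent inside shift-and-invert. Garber et al. [3] use variance-reduced stochastic gradients instead, and we apply their bound to $A^TA=A^2$. The last column uses the spectrum $\lambda_i=(1+(i-1)^2/n)^{-1}$ with arbitrary eigenvectors.

**Table 1:** Coordinate steps for a dense PSD matrix, up to logarithmic factors.

| Method | Bound | Example |
|---|---|---|
| Power method | $n/\gamma$ | $n^2$ |
| CPM [1], assuming (1) | $n+k/\gamma$ | $kn$ |
| SI-GSL [2] | $(n-r_1)/\gamma$ | $n^2$ |
| Lanczos [4] | $n/\sqrt\gamma$ | $n^{3/2}$ |
| SI-ACDM [2] | $n+\sum_i\sqrt{1-A_{ii}/\lambda_1}\,/\sqrt\gamma$ | $n^{3/2}$ |
| Accelerated SVRG [3] | $n+n^{3/4}r_2^{1/4}/\sqrt\gamma$ | $n^{11/8}$ |
| **MCPM** | $n+R/\sqrt\gamma$ | $n$ |

The closest work in technique is the recursive preconditioning of Dereziński and Sidford [5]. They solve positive definite systems in time governed by a power mean of the eigenvalues divided by the smallest one. For the systems $\sigma I-A$ of shift-and-invert, this ratio is of order $1/\gamma$ whenever $r_1\le n/2$, so a direct application gives the Lanczos rate. Xu and Lu [6] precondition an eigenvector iteration with a single Nyström approximation. Bhattacharjee, Musco and Rutkowski [7] sample columns to obtain eigenvectors in sublinear time, with polynomial dependence on $1/\epsilon$. We credit the standard tools that we use where they appear.

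The comparison has limits. The bounds of [2, 5] can be smaller than ours when $r_1>n/2$, and that of CPM can be smaller when (1) holds for a small $k$. Lanczos beats its worst-case bound when $r_*$ is very small. Methods that use fast matrix multiplication and much more memory can also be faster. Finally, our cost model takes no advantage of sparsity.

Section 2 presents the method, and Section 3 constructs its preconditioner. Section 4 states the guarantees, which are proved in the appendix.

## 2 Multilevel Coordinate-wise Power Method

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean or spectral norm, $e_l$ is a standard basis vector, and $\preceq$ is the semidefinite order. With $\delta$ the failure probability, $\tilde O$ hides a fixed power of $\log(2n/(\gamma\delta))$.

### 2.1 Motivation

For a unit vector $x$, consider the update

$$y=x+P\big(Ax-(x^TAx)x\big),\qquad x^+=y/\|y\|.\tag{2}$$

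The power method takes $P=I/(x^TAx)$, and CPM keeps only $k$ diagonal entries of that matrix. If instead $P\approx(\sigma I-A)^{-1}$ with $\sigma$ just above $\lambda_1$, then (2) is preconditioned inverse iteration [8], whose local rate does not depend on the gap. Our task is to apply such a $P$ mostly through sparse coordinate updates.

We pass through the matrices $(\sigma+\zeta)I-A$, dividing $\zeta$ by almost four at each level. Each level calls the previous one twice. With $\lambda_1\approx1$, level $\zeta$ is therefore visited about $\sqrt{\zeta/\gamma}$ times.

Frequently visited levels tolerate crude approximations of $A$. We combine a low-rank approximation with a sampled correction on the top eigenspace, and show that $\tilde O(R/\sqrt\zeta)$ steps per visit suffice. Every level then costs $\tilde O(R/\sqrt\gamma)$ in total.

### 2.2 The Algorithm

Let $\mathrm{Power}(M,\delta)$ denote $O(\log(n/\delta))$ ordinary power iterations on a PSD matrix $M$ from a Gaussian start. With probability at least $1-\delta$, it returns a unit vector $u$ with $u^TMu\ge0.95\|M\|$ (Lemma A.2). The search for the shift follows the pattern of [2, 3].

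**Algorithm 1: MCPM**

1. **Input:** a PSD matrix $A$, an accuracy $\epsilon$ and a failure probability $\delta$.
2. Compute $u=\mathrm{Power}(A,\delta/2)$ and rescale $A$ by $0.95/(u^TAu)$. Set $\sigma=2$ and $\tau=1$.
3. For $t=1,2,\dots$, with $\delta_t=\delta/(12t^2)$:
   - Build the preconditioner $P$ of Section 3 for $(\sigma,\tau,\delta_t)$.
   - Compute $u=\mathrm{Power}(P,\delta_t)$ and $\beta=u^TPu$.
   - Run $\mathrm{Power}$ with parameter $\delta_t$ on the compression of $P$ to $u^\perp$. Call the result $u'$ and set $\beta'=u'^TPu'$.
   - If $\beta'\le\beta/4$, leave the loop. Otherwise set $\sigma\leftarrow\sigma-1/(2\beta)$ and $\tau\leftarrow0.4/\beta$.
4. Set $x=Pu/\|Pu\|$ and apply update (2) a total of $\lceil6\ln(1/\epsilon)\rceil$ times.
5. **Output:** $x$.

## 3 Construction of the Preconditioner

In this section and in Lemmas 4.1–4.4 we assume

$$\tfrac12\le\lambda_1\le1,\qquad0<\tau\le1,\qquad\lambda_1+\tau\le\sigma\le2,\tag{3}$$

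and $\tilde O$ hides a fixed power of $\log(2n/(\tau\delta))$. Write $G=\sigma I-A$. Let $J$ be the smallest positive integer with $3^J\ge1280J^3n^2/\tau$, and set

$$a=\frac1{20J},\qquad\alpha=\frac{4(1-a)}{(1+2a)^2},\qquad\Lambda=\ln\frac{11nJ}{\delta}.$$

Then $J=O(\log(2n/\tau))$. Since $\alpha\ge4(1-5a)$ and $(1-5a)^J\ge3/4$, we have

$$3\le\alpha<4,\qquad2^j\le2\alpha^{j/2}\quad(0\le j\le J).\tag{4}$$

For a nonzero vector $f\ge0$ and $t\in(0,1]$, the routine $\mathrm{Sample}(f,t)$ draws $m=\lceil5\Lambda t^{-2}\|f\|_1\rceil$ independent indices with probabilities $\pi_l=f_l/\|f\|_1$. It returns the diagonal matrix in which each draw of $l$ contributes $1/(m\pi_l)$ to entry $(l,l)$. Non-diagonal matrices below are never formed. They are only applied to vectors.

### 3.1 A Hierarchy of Coordinate Sets

We construct nested coordinate sets $\Omega_i$ and symmetric matrices $Y_i$ supported on $\Omega_i\times\Omega_i$. Put

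$$\eta_i=\alpha^{-i}\operatorname{tr}A,\qquad b_i=4J\eta_i,\qquad A_i=AY_iA,\qquad E_i=A-A_i.$$

We will have $\|E_i\|\le b_i$. The counter $s_i$ bounds $|\Omega_i|$, and $c_i$ measures the cost of applying $A_i$. We start from $Y_0=0$, $\Omega_0=\emptyset$ and $s_0=c_0=1$.

The matrix $A_i$ is an inexact Nyström approximation based on ridge leverage scores [9, 10], applied recursively as in [5]. The scores are estimated by a block version of diagonal probing [11].

**Algorithm 2: Building level $i$ from level $i-1$**

1. Set $W=8E_{i-1}/\eta_{i-1}$, $w=a^2s_{i-1}/(2560J^2\Lambda)$ and $\nu=64Jw/n$.
2. Cut a uniformly random permutation of the coordinates into blocks of size $\lceil w\rceil$, the last possibly shorter. Draw independent uniform signs $g_l$. For each block $T$ and each $l\in T$, compute $\xi_l=g_l\sum_{h\in T}W_{lh}g_h$.
3. Perform step 2 independently $2\lceil4\Lambda\rceil+1$ times. Set $f_l=2\,\mathrm{median}(\xi_l)+4\nu$.
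4. Let $D_i=\mathrm{Sample}(f,a)$, and let $m_i$ be its number of draws. Set $\Omega_i=\Omega_{i-1}\cup\operatorname{supp}D_i$, $s_i=s_{i-1}+m_i$ and $c_i=2c_{i-1}+s_i$.
5. Define $Y_iu$ by the coordinate updates

$$y=Y_{i-1}u,\qquad z=\eta_i^{-1}D_i(u-Ay),\qquad Y_iu=(1-2a)y+2az+2aY_{i-1}A(y-z).\tag{5}$$

A level is built only when the next subsection asks for it.

### 3.2 Correcting the Top Eigenspace

The error $E_i$ matters mainly in directions where $G$ is small. For each built level with $b_i\le1/4$, we isolate these directions with the filter $X_i=(A_i/\sigma)^J$. We draw $q=\lceil32\Lambda\rceil$ standard Gaussian vectors $g^{(1)},\dots,g^{(q)}$ and store the weights

$$f^{(i)}_l=\frac2q\sum_{h=1}^q\Big[b_i^{-2}\big(E_iX_ig^{(h)}\big)_l^2+\big(X_ig^{(h)}\big)_l^2\Big].$$

Given $\zeta\in[\tau/4,2]$, let $i$ be the first level that satisfies both

$$b_i\le\frac{a\sqrt\zeta}{8J}\qquad\text{and}\qquad b_i^2\,\|f^{(i)}\|_1\le c_i\zeta^2.\tag{6}$$

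The first condition implies $b_i\le1/4$, so the weights in the second are defined. Draw $D=\mathrm{Sample}(f^{(i)},\min\{1,a\zeta/(2b_i)\})$ and define

$$H(\zeta)=(\sigma+\zeta)I-A_i-\tfrac12X_i\,(E_iD+DE_i)\,X_i.\tag{7}$$

The last term estimates $X_iE_iX_i$ by sampled matrix multiplication [12]. Because $D$ is sparse, it can be applied without a pass over $A$.

### 3.3 Combining the Levels

Let $\zeta_j=2\alpha^{-j}$, and let $L$ be the first index with $\zeta_L\le\tau$. Then $L\le J$ and $\zeta_L>\tau/4$. Set

$$Z_0=\tfrac14I,\qquad Z_j=\alpha\big[(1+2a)Z_{j-1}-Z_{j-1}H(\zeta_j)Z_{j-1}\big]\quad(1\le j\le L),\tag{8}$$

$$P=\sum_{t=0}^{60J-1}(I-Z_LG)^tZ_L.$$

All samples are drawn once, so $P$ is a fixed linear map.

## 4 Convergence Analysis

### 4.1 Accuracy and Cost of the Preconditioner

Recursions (5) and (8) are both instances of one quadratic step. This step is familiar from algebraic multilevel iteration [13] and the scaled Newton iteration for the inverse [14]. We need a version that tolerates inexact matrices and keeps $\alpha$ close to four.

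**Lemma 4.1.** *Let $M\succeq0$ and $t>0$. Suppose that the symmetric matrices $H$ and $Z$ satisfy*

$$(1-a)(M+tI)\preceq H\preceq(1+a)(M+tI),\qquad\alpha a(M+\alpha tI)^{-1}\preceq Z\preceq(M+\alpha tI)^{-1}.$$

*Then $Z'=\alpha[(1+2a)Z-ZHZ]$ satisfies $\alpha a(M+tI)^{-1}\preceq Z'\preceq(M+tI)^{-1}$.*

In the next two lemmas, each failure probability is conditional on the success of the earlier random steps. Write $K_i=A(A+\eta_iI)^{-1}$.

**Lemma 4.2.** *Except with probability $3ne^{-\Lambda}$ per level, each built level $1\le i\le J$ has the following properties.*

*(a) $Y_i$ is symmetric and supported on $\Omega_i\times\Omega_i$, and $\frac12\eta_iK_i\preceq E_i\preceq b_iK_i$.*

*(b) $c_i=\tilde O(c_{i-1})$, and $c_i=\tilde O(r_p\,\eta_i^{-p})$ for every $p\in[1/2,1]$.*

*(c) Applying $A_i$ takes $O(c_i)$ steps. Building the level takes $\tilde O(n+c_i)$ steps and $\tilde O(n)$ memory.*

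Used alone, the bound $\|E_i\|\le b_i$ would require $b_i\le a\zeta$. The correction in (7) allows a much coarser level, and this is where $R$ arises.

**Lemma 4.3.** *Let $\zeta\in[\tau/4,2]$. Except with probability $4ne^{-\Lambda}$ for each vector $f^{(i)}$ and $4ne^{-\Lambda}$ for the draw of $D$, rule (6) selects a level $i\le J$ with $c_i=\tilde O(R/\sqrt\zeta)$, and*

$$(1-a)(G+\zeta I)\preceq H(\zeta)\preceq(1+a)(G+\zeta I).$$

*Applying $H(\zeta)$ takes $\tilde O(R/\sqrt\zeta)$ steps.*

**Lemma 4.4.** *With probability at least $1-\delta$, the matrix $P$ is symmetric and satisfies*

$$0.95\,G^{-1}\preceq P\preceq G^{-1}.$$

*On the same event, building $P$ or applying it once takes $\tilde O(n+R/\sqrt\tau)$ steps and $\tilde O(n)$ memory.*

### 4.2 Global Convergence of MCPM

**Theorem 4.5.** *Let $A\in\mathbb R^{n\times n}$ be PSD with $\lambda_1>\lambda_2$, and let $\epsilon,\delta\in(0,1/2)$. In exact arithmetic, with probability at least $1-\delta$, Algorithm 1 returns a unit vector whose angle $\theta$ with the line through $v_1$ satisfies $\tan\theta\le\epsilon$, after*

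$$\tilde O\left(\Big(n+\frac{r_1+r_*^{1/4}r_{2/3}^{3/4}}{\sqrt\gamma}\Big)\log\frac1\epsilon\right)$$

*coordinate steps. It stores $\tilde O(n)$ numbers in addition to the read-only input.*

To express this in the units of [1], fix any $k\le n$ and group the steps $k$ at a time. The run then consists of $\tilde O(k^{-1}(n+R/\sqrt\gamma)\log(1/\epsilon))$ iterations of cost $O(kn)$, with no condition on $k$.

**Corollary 4.5.1.** *Under the assumptions of Theorem 4.5,*

$$R\le3r_2^{1/4}r_{2/3}^{3/4}\le3\min\{r_{2/3},\ n^{3/4}r_2^{1/4}\}\le3n.$$

*If moreover $\lambda_i\le\lambda_1(m/i)^{3/2}$ for all $i$, the bound of Theorem 4.5 is $\tilde O((n+m/\sqrt\gamma)\log(1/\epsilon))$. When $\gamma\ge(m/n)^2$, this is $\tilde O(n^2\log(1/\epsilon))$ arithmetic operations.*

The example in Table 1 has $\gamma=1/(n+1)$, and $r_*$, $r_{2/3}$, $r_1$ and $r_2$ are all $\Theta(\sqrt n)$. MCPM therefore runs in time nearly linear in the input size, while the best earlier unconditional bound in the table is $n^{19/8}$ operations. Adapting to the whole spectrum matters here. Using only the trace, through $r_{2/3}\le n^{1/3}r_1^{2/3}$, would lose a factor $n^{1/8}$.

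## 5 Conclusion

For dense PSD matrices, almost all of the work caused by a small eigengap can be done on small sets of coordinates, provided the spectrum decays. The resulting method needs no assumption on its iterates, and its gap term is governed by an effective rank in place of the dimension. The result is theoretical: the logarithmic factors are large, and we have neither run experiments nor analyzed rounding errors. We do not know whether $R$ is optimal with nearly linear memory, or whether the bound extends to indefinite matrices.

## A Appendix

### A.1 Proof of Lemma 4.1

Let $N=M+tI$ and $T=N^{1/2}ZN^{1/2}$. Since $N\preceq M+\alpha tI\preceq\alpha N$, the spectrum of $T$ lies in $[a,1]$. The bounds on $H$ give

$$\alpha\big[(1+2a)T-(1+a)T^2\big]\preceq N^{1/2}Z'N^{1/2}\preceq\alpha\big[(1+2a)T-(1-a)T^2\big].$$

The polynomial on the right is at most $\alpha(1+2a)^2/(4(1-a))=1$ on the real line. The polynomial on the left is concave. It equals $\alpha a$ at $1$ and $\alpha a(1+a-a^2)\ge\alpha a$ at $a$, so it is at least $\alpha a$ on $[a,1]$. ∎

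### A.2 Proof of Lemma 4.2

We use the matrix Bernstein inequality [15]. If $S_1,\dots,S_m$ are independent, centered, symmetric $N\times N$ matrices with $\|S_j\|\le M$ and $\|\sum_j\mathbb ES_j^2\|\le V$, then

$$\Pr\Big[\big\|\textstyle\sum_jS_j\big\|\ge t\Big]\le2N\exp\Big(-\dfrac{t^2}{2V+2Mt/3}\Big).$$

It has the following standard consequence.

**Lemma A.1.** *Let $C\in\mathbb R^{N\times n}$ satisfy $\|C\|^2\le2$. Let $f\ne0$ satisfy $f_l\ge\|Ce_l\|^2$ for all $l$, and let $D=\mathrm{Sample}(f,t)$. Then $\|C(D-I)C^T\|\le t$ except with probability $2Ne^{-\Lambda}$.*

*Proof.* The matrix $CDC^T$ has mean $CC^T$. It is a sum of $m$ independent PSD matrices, each of norm at most $M=\|f\|_1/m\le t^2/(5\Lambda)$. The centered terms also have norm at most $M$, and their variances sum to at most $M\,CC^T\preceq2MI$. The exponent in Bernstein's inequality is therefore at most $-t^2/(5M)\le-\Lambda$. ∎

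Let $B=A^{1/2}$, which is used only in the analysis, and let $d_i=\operatorname{tr}K_i$. Since $\eta_0=\operatorname{tr}A\ge\lambda_1$, we have $\frac12\le d_0\le1$. Also $K_{i-1}\preceq K_i\preceq4K_{i-1}$, so $d_{i-1}\le d_i\le4d_{i-1}$.

**Part (a).** Let $Q_i=I-BY_iB$. We prove by induction that

$$\alpha a(A+\eta_iI)^{-1}\preceq\frac{2a\alpha}{\eta_i}Q_i\preceq(A+\eta_iI)^{-1}.\tag{9}$$

Since $E_i=BQ_iB$ and $1/(2a\alpha)\le4J$, (9) implies the bounds on $E_i$. For $i=0$, (9) holds because $Q_0=I$, $0\preceq A\preceq\eta_0I$ and $4a\alpha\le1$.

Assume (9) at level $i-1$. The matrix $W$ of Algorithm 2 then satisfies

$$K_i\preceq W\preceq32JK_{i-1}\preceq32JI.$$

Two distinct coordinates share a block with probability at most $(\lceil w\rceil-1)/(n-1)\le2w/n$. Averaging over the signs and the blocks gives

$$\mathbb E(\xi_l-W_{ll})^2\le\frac{2w}n(W^2)_{ll}\le\nu W_{ll}.$$

By Chebyshev's inequality, with probability at least $3/4$,

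$$|\xi_l-W_{ll}|\le2\sqrt{\nu W_{ll}}\le\tfrac12W_{ll}+2\nu.$$

By Hoeffding's inequality, the median of at least $8\Lambda$ repetitions violates this bound with probability at most $e^{-\Lambda}$. Hence, except with probability $ne^{-\Lambda}$,

$$(K_i)_{ll}\le W_{ll}\le f_l\le3W_{ll}+8\nu\quad\text{for all }l.\tag{10}$$

Apply Lemma A.1 to $C=(A+\eta_iI)^{-1/2}B$, for which $C^TC=K_i$. Except with probability $2ne^{-\Lambda}$, the matrix $H=BD_iB+\eta_iI$ lies between $(1-a)(A+\eta_iI)$ and $(1+a)(A+\eta_iI)$.

Write $Y=Y_{i-1}$ and $Q=Q_{i-1}$. In matrix form, (5) reads

$$Y_i=(1-2a)Y+2aYAY+\frac{2a}{\eta_i}(I-YA)D_i(I-AY).$$

This matrix is symmetric, and its rows outside $\Omega_i$ vanish. The identities $Q-Q^2=B(Y-YAY)B$ and $QB=B(I-YA)$ give

$$Q_i=(1+2a)Q-\frac{2a}{\eta_i}QHQ.$$

With $Z=(2a\alpha/\eta_{i-1})Q=(2a/\eta_i)Q$, this becomes

$$\frac{2a\alpha}{\eta_i}Q_i=\alpha[(1+2a)Z-ZHZ].$$

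Lemma 4.1 with $M=A$ and $t=\eta_i$ now gives (9).

**Part (b).** Summing (10) yields $d_i\le\|f\|_1\le96Jd_i+512Jw$. By the choice of $w$,

$$d_i\le s_i\le(1+1/J)\,s_{i-1}+1+480J\Lambda a^{-2}d_i.$$

The sequence $d_i$ is nondecreasing and at least $\frac12$, and $(1+1/J)^J\le3$. Therefore $d_i\le s_i=\tilde O(d_i)$ for $0\le i\le J$. It follows that $s_i=\tilde O(d_{i-1})=\tilde O(s_{i-1})$, and so $c_i=\tilde O(c_{i-1})$.

For $p\in[1/2,1]$, the inequalities $x/(1+x)\le x^p$ and $\lambda_1\le1$ give $d_h\le r_p\eta_h^{-p}$. By (4), for $h\le i$,

$$2^{i-h}d_h\le2(\eta_h/\eta_i)^{1/2}\,r_p\eta_h^{-p}\le2r_p\eta_i^{-p}.$$

Since $c_i=\sum_{h=0}^i2^{i-h}s_h$, we obtain $c_i=\tilde O(r_p\eta_i^{-p})$.

**Part (c).** Routine (5) needs only the coordinates in $\Omega_i$ of each vector. It makes two recursive calls and two products with the principal submatrix of $A$ on $\Omega_i$. In total it reads $O(c_i)$ columns and does $O(|\Omega_i|)$ operations per column read. To apply $A_i$, compute the coordinates of $Au$ in $\Omega_i$ as inner products with columns, apply $Y_i$, and combine the columns in $\Omega_i$. This takes $O(c_i)$ steps.

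For step 2 of Algorithm 2, write $\Omega=\Omega_{i-1}$. For each block $T$ we need

$$A_{T,T}\,g_T-A_{T,\Omega}\,(Y_{i-1})_{\Omega,\Omega}\,A_{\Omega,T}\,g_T.$$

One pass gives all the first terms. The products with $A_{\Omega,T}$ and $A_{T,\Omega}$ take $O(|\Omega|)$ steps for all blocks together.

There are at most $n/w+1$ blocks, and $(n/w+1)|\Omega|\le ns_{i-1}/w+n=\tilde O(n)$. We can therefore apply $Y_{i-1}$ for all blocks simultaneously, with $O(c_{i-1})$ column reads and $\tilde O(n)$ work per read. The recursion has depth at most $J$, so the memory is $\tilde O(n)$. The repetitions, the medians and the $m_i\le c_i$ draws also fit in $\tilde O(n+c_i)$ steps. ∎

### A.3 Proof of Lemma 4.3

**The filter and the weights.** Consider a level with $b_i\le1/4$, and drop the index from $X_i$, $E_i$ and $b_i$. Since $0\preceq E\preceq bI$, the $l$-th eigenvalue of $A_i$ lies in $[\lambda_l-b,\lambda_l]$. All eigenvalues of $A_i/\sigma$ therefore lie in $[-1,1]$, all but $r_*$ of them lie in $[-\frac12,\frac12]$, and the largest is positive. Hence

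$$X\ne0,\qquad\|X\|\le1,\qquad\|X\|_F^2\le r_*+n4^{-J}\le2r_*.$$

Define

$$C=\begin{pmatrix}XE/b\\X\end{pmatrix}\in\mathbb R^{2n\times n}.$$

Then $\|C\|^2\le2$ and $\|C\|_F^2\le4r_*$. For a standard Gaussian vector $g$, the variables $(EXg)_l$ and $(Xg)_l$ are centered Gaussians with variances $\|XEe_l\|^2$ and $\|Xe_l\|^2$. Apply the standard bound $\Pr[|\chi_q^2/q-1|>\frac12]\le2e^{-q/32}$ to each of the $2n$ sums of squares. Except with probability $4ne^{-\Lambda}$,

$$\|Ce_l\|^2\le f_l^{(i)}\le3\|Ce_l\|^2\ \text{ for all }l,\qquad\text{and so}\qquad\|f^{(i)}\|_1\le12r_*.\tag{11}$$

**The selected level.** Since $\operatorname{tr}A\le n$, the choice of $J$ gives $b_J\le4Jn3^{-J}\le\tau/(320J^2n)$. We also have $\zeta\ge\tau/4$, $c_J\ge1$ and $r_*\le n$. Thus both conditions in (6) hold at level $J$ if the search gets that far. The first condition fails at level $0$, so the selected level satisfies $1\le i\le J$.

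One of the two conditions fails at level $i-1$.

- If the first fails, then $1/\eta_i\le4/\eta_{i-1}=\tilde O(1/\sqrt\zeta)$. Lemma 4.2(b) with $p=1$ gives $c_i=\tilde O(r_1/\sqrt\zeta)$.
- Otherwise the second fails, and (11) gives $c_{i-1}<12r_*b_{i-1}^2/\zeta^2$. Lemma 4.2(b) then gives both $c_i=\tilde O(r_*\eta_i^2/\zeta^2)$ and $c_i=\tilde O(r_{2/3}\eta_i^{-2/3})$. In their geometric mean with weights $\frac14$ and $\frac34$, the powers of $\eta_i$ cancel, leaving $c_i=\tilde O(r_*^{1/4}r_{2/3}^{3/4}/\sqrt\zeta)$.

In both cases $c_i=\tilde O(R/\sqrt\zeta)$.

**Accuracy.** Fix a vector $u$ and let $\Gamma=u^T(G+\zeta I)u$. Then $u^TGu\le\Gamma$ and $\|u\|^2\le\Gamma/\zeta$. By (7),

$$u^TH(\zeta)u-\Gamma=u^T(E-XEX)u-u^TXE(D-I)Xu.\tag{12}$$

The first term on the right equals $((I-X)u)^TE\,(I+X)u$. Moreover,

$$I-X=\sum_{h=0}^{J-1}(A_i/\sigma)^h\,\frac{G+E}{\sigma}.$$

Using $\|Gu\|^2\le\sigma\,u^TGu$ and $\sigma\ge\frac12$, we get $\|(I-X)u\|\le J(\sqrt{2\Gamma}+2b\|u\|)$. The first condition in (6) now gives

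$$|u^T(E-XEX)u|\le\Big(\frac{2\sqrt2Jb}{\sqrt\zeta}+\frac{4Jb^2}\zeta\Big)\Gamma\le\Big(\frac{\sqrt2\,a}4+\frac{a^2}{16}\Big)\Gamma\le\frac a2\Gamma.$$

For the second term, apply Lemma A.1 to $C$ with $t=\min\{1,a\zeta/(2b)\}$. The upper right block of $C(D-I)C^T$ is $XE(D-I)X/b$. Hence, except with probability $4ne^{-\Lambda}$, we have $\|XE(D-I)X\|\le bt\le a\zeta/2$. The second term in (12) is then at most $a\Gamma/2$ in absolute value for every $u$. This proves the two-sided bound.

**Cost.** By (6) and (11), the number of draws for $D$ is

$$m=\tilde O\big(1+\|f^{(i)}\|_1(1+b^2/\zeta^2)\big)=\tilde O(r_*+c_i).$$

Applying (7) takes $O(J)$ products with $A_i$, one product with $AD$ and one with $DA$. The last two take $O(m)$ steps. Since $r_*\le2r_1$ and $\zeta\le2$, the total is $\tilde O(R/\sqrt\zeta)$. ∎

### A.4 Proof of Lemma 4.4

At most $J$ levels, $J$ weight vectors and $J$ matrices $H(\zeta_j)$ are built. The total failure probability is at most $(3+4+4)nJe^{-\Lambda}=\delta$. Assume that no failure occurs.

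Since $2I\preceq G+\zeta_0I\preceq4I$, we have $\alpha a(G+\zeta_0I)^{-1}\preceq Z_0\preceq(G+\zeta_0I)^{-1}$. Lemmas 4.1 and 4.3 carry these bounds to $Z_L$ and $\zeta_L$. By (3), $\zeta_LI\preceq\tau I\preceq G$, so $aG^{-1}\preceq Z_L\preceq G^{-1}$.

Thus $T=G^{1/2}Z_LG^{1/2}$ has its spectrum in $[a,1]$, and

$$G^{1/2}PG^{1/2}=I-(I-T)^{60J}.$$

The bounds on $P$ follow from $(1-a)^{60J}\le e^{-3}<0.05$.

Applying $Z_j$ takes two applications of $Z_{j-1}$ and one of $H(\zeta_j)$. By (4) and Lemma 4.3, applying $Z_L$ costs

$$\tilde O\Big(\sum_{j=0}^L2^{L-j}\frac R{\sqrt{\zeta_j}}\Big)=\tilde O\Big(\frac R{\sqrt{\zeta_L}}\Big)=\tilde O\Big(\frac R{\sqrt\tau}\Big)$$

steps. Applying $P$ takes $O(J)$ applications of $Z_L$ and $O(J)$ passes.

Every built level is at most a selected level, so it has $c_i=\tilde O(R/\sqrt\tau)$. Building it and its weights $f^{(i)}$ takes $\tilde O(n+c_i)$ steps. The draws for the matrices $H(\zeta_j)$ take $\tilde O(R/\sqrt\tau)$ steps. We store $O(J)$ diagonal matrices and weight vectors, and all recursions have depth $O(J)$. The memory is therefore $\tilde O(n)$. ∎

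### A.5 Proof of Theorem 4.5

We need two standard facts, which are versions of results in [4] and [8]. We include proofs to fix the constants.

**Lemma A.2.** *Let $M\ne0$ be PSD on a space of dimension at most $n$, and let $g$ be a standard Gaussian vector in that space. Choose $q$ with $0.975^{2q}\le\delta^3/(320n)$. Then, with probability at least $1-\delta$, the vector $u=M^qg/\|M^qg\|$ satisfies $u^TMu\ge0.95\|M\|$.*

*Proof.* With probability at least $1-\delta$, the component of $g$ along a fixed top eigenvector has magnitude at least $\delta/2$, and $\|g\|^2\le2n/\delta$. The squared mass of $u$ on eigenvalues below $0.975\|M\|$ is then at most $0.975^{2q}\cdot8n/\delta^3\le0.025$. Hence $u^TMu\ge0.975^2\|M\|\ge0.95\|M\|$. ∎

Write $\Delta=\lambda_1-\lambda_2$ and $d=\sigma-\lambda_1$. For a unit vector $x$, let $\psi(x)=\lambda_1-x^TAx$.

**Lemma A.3.** *Suppose that $d>0$, $\Delta\ge2.6d$ and $0.95G^{-1}\preceq P\preceq G^{-1}$. If $\psi(x)\le d/9$, then update (2) gives $\psi(x^+)\le0.7\,\psi(x)$.*

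*Proof.* Let $\psi=\psi(x)$ and $\mu=x^TGx=d+\psi\le10d/9$. Let $z=Ax-(x^TAx)x=-(G-\mu I)x$, so that $y=x+Pz$. Since $PGP\preceq P$,

$$y^T(G-\mu I)y=-2z^TPz+z^TP(G-\mu I)Pz\le-z^TPz.\tag{13}$$

We have $z^TG^{-1}z=\mu^2x^TG^{-1}x-\mu\le\mu\psi/d$. Hence $\|Pz\|^2\le z^TPz/d\le10/81$, which gives $0<\|y\|^2\le2$.

For $i\ge2$, the number $\mu_i=\sigma-\lambda_i$ is at least $3.6d$. Therefore

$$\frac{(\mu_i-\mu)^2}{\mu_i}=(\mu_i-d)\Big(1-\frac\mu{\mu_i}\Big)\Big(1-\frac\psi{\mu_i-d}\Big)\ge0.66\,(\mu_i-d).$$

Summing with weights $(v_i^Tx)^2$ gives $z^TG^{-1}z\ge0.66\psi$, so $z^TPz\ge0.6\psi$. Dividing (13) by $\|y\|^2$ gives $\psi(x^+)-\psi\le-0.3\psi$. ∎

We now analyze Algorithm 1. Its failure probabilities sum to at most $\delta/2+3\sum_t\delta_t<\delta$. Assume that no failure occurs. After rescaling, $0.95\le\lambda_1\le1$, while $\gamma$ and $R$ are unchanged.

**The shifts are valid.** We show that every round of step 3 satisfies (3) and $d\le2\tau$. This is true in the first round. In a round where it is true, Lemmas 4.4 and A.2 give

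$$0.9/d\le\beta\le1/d.$$

If the loop continues, the new value of $d$ lies in $[4d/9,\,d/2]$ and the new value of $\tau$ lies in $[0.4d,\,4d/9]$. Both $\sigma$ and $\tau$ decrease, so the claim holds in the next round.

**The loop stops at the right scale.** The second eigenvalue of $P$ lies between $0.95/(d+\Delta)$ and $1/(d+\Delta)$. Interlacing and Lemma A.2 give $\beta'\ge0.9/(d+\Delta)$. If the loop stops, then $0.9/(d+\Delta)\le1/(4d)$, which means $\Delta\ge2.6d$.

Conversely, $u$ and $u'$ are orthonormal, so $\beta+\beta'$ is at most the sum of the two largest eigenvalues of $P$. If $d\le\Delta/10$, this gives

$$\beta'\le\frac{0.1}d+\frac1{11d}<\frac{0.9}{4d}\le\frac\beta4,$$

and the loop stops. Every executed round therefore has $d\ge\frac49\cdot\frac\Delta{10}$, and hence $\tau\ge\gamma/90$. There are $O(\log(2/\gamma))$ rounds. By Lemma 4.4, each takes $\tilde O(n+R/\sqrt\gamma)$ steps.

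**The final iteration.** Since $PGP\preceq P$ and $\|Pu\|\ge\beta$, the starting vector of step 4 satisfies $x^TGx\le1/\beta\le10d/9$. Equivalently, $\psi(x)\le d/9$. By Lemma A.3, after $l$ updates,

$$\sin^2\theta\le\frac{\psi(x)}\Delta\le\frac{0.7^l}{23},\qquad\text{so}\qquad\tan^2\theta\le0.7^l.$$

This is at most $\epsilon^2$ for $l=\lceil6\ln(1/\epsilon)\rceil$. Each update takes one pass and one application of $P$, which gives the stated cost. Only one preconditioner is stored at a time, which gives the memory bound. ∎

### A.6 Proof of Corollary 4.5.1

Since $\frac14\cdot2+\frac34\cdot\frac23=1$, Hölder's inequality gives $r_1\le r_2^{1/4}r_{2/3}^{3/4}$. Also $r_*\le4r_2$. Hence $R\le(1+\sqrt2)\,r_2^{1/4}r_{2/3}^{3/4}$. The remaining inequalities follow from $r_2\le r_{2/3}\le n$.

Under the decay assumption, $r_{2/3}\le\sum_{i=1}^nm/i\le m(1+\ln n)$, so $R=\tilde O(m)$. If $\gamma\ge(m/n)^2$, then $m/\sqrt\gamma\le n$. Each coordinate step takes $O(n)$ operations, which gives the last claim. ∎
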